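# The Limits of Rényi-Accurate Private Samplers: A Sharp Threshold for the Rayleigh Quotient

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate sampler inherits the privacy of the exponential mechanism if it is close to the mechanism in Rényi divergence. Ganesh and Talwar obtained such samplers from gradient queries for strongly convex scores, and proposed extending the approach to the Rayleigh quotient, the score used in private PCA. We determine how far this extension can go, for all algorithms. The target is $\exp(x^\top Ax)$ on the unit sphere of $\mathbb R^d$, with $0\preceq A\preceq(\theta d/2)I$. For any fixed Rényi order $\alpha>1$, the optimal number of gradient queries is polylogarithmic in $d$ for $\theta<1$, is $\tilde\Theta(d^{1/4})$ for $\theta=1$, and is $\Theta(d)$ for $\theta>1$. Thus, as soon as the mechanism can reveal the principal component, Rényi accuracy costs a constant fraction of reading the whole matrix. Our bounds are tight up to logarithmic factors jointly in $\theta$, $\alpha$ and $d$. For datasets of size proportional to $d$ we also obtain an exponential separation: polylogarithmically many queries suffice in KL divergence, while every fixed order $\alpha>1$ requires $\Omega(d/\log d)$.

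## 1 Introduction

The exponential mechanism [MT07] releases a sample from a density proportional to $\exp(-f)$. In high dimension this sample is usually produced approximately, and the approximation must be good enough to preserve privacy. Ganesh and Talwar [GT20] advocated measuring its error in Rényi divergence. They showed that for smooth, strongly convex $f$, discretized Langevin dynamics achieves small Rényi error after $\tilde O(d)$ gradient evaluations.

For convex $f$, this stronger guarantee has proved inexpensive. The dependence on the dimension has since fallen to $d^{1/2}$ [AC24] and then to $d^{1/3}$ [CCRZ26], and guarantees first proved in KL divergence have regularly been upgraded to Rényi divergence. Discussing the log-concave setting, Chewi and Wibisono [CW26] see no reason for the two complexities to differ substantially.

The non-convex case is less understood. Ganesh and Talwar single out one example in their closing discussion: the Rayleigh quotient, for which they suggest that their tools might give more efficient private PCA. Given data $z_1,\dots,z_n$ in the unit ball and a privacy parameter $\zeta\le1$, the mechanism [CSS13, KT13] samples the *Bingham distribution*
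$$R_A(dx)\propto e^{x^\top Ax}\,\sigma(dx),\qquad A=\zeta\sum_i z_iz_i^\top,$$
where $\sigma$ is the uniform probability measure on the unit sphere. A gradient is one product $Aq$, which takes one pass over the data. After $d$ gradients the matrix is known. The question is therefore whether a Rényi-accurate sampler can use substantially fewer.

In this work we answer this question, and the answer changes abruptly at $\|A\|=d/2$. This is the point where the curvature of the sphere stops compensating for the non-convexity of the score, so that the Bakry–Émery analogue of strong convexity fails (see [GLLR21]). It is also the point where the mechanism becomes informative. Below it, a sample is nearly orthogonal to every fixed direction. Above it, a sample can correlate with the top eigenvector. We show that polylogarithmically many gradients suffice below this point, and that $\Omega(d)$ are necessary above it.

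### 1.1 On Rare Failures and the Choice of Divergence

Suppose a sampler lands with probability $e^{-N}$ in a set to which the target gives mass $e^{-d}$. This contributes about $de^{-N}$ to the KL divergence, which is negligible once $N\gg\log d$. It forces the Rényi divergence of order $\alpha$ to be at least $d-N\alpha/(\alpha-1)$, which is large until $N$ is of order $d$.

For the Rayleigh quotient, the rare failure is to overlook the top eigenvector. We show that no algorithm can make this failure much less likely than the Lanczos method does. The resulting obstruction concerns closeness to the target. It does not rule out fast private algorithms, and our KL sampler is itself $(\zeta,\delta)$-differentially private. It shows that proving privacy through Rényi closeness can be exponentially more expensive than necessary.

### 1.2 Other Related Work

Polynomial-time samplers for the Bingham distribution and its complex analogue appear in [KT13, GLLR21, LMV21]. Kent, Ganeiber and Mardia [KGM18] introduced rejection sampling from a normalized Gaussian vector. These algorithms take the whole matrix as input. Our sampler shares with [KGM18] the classical view of $R_A$ as a Gaussian conditioned on its norm. The noisy power method [HP14] solves private PCA from matrix–vector products, but does not sample $R_A$.

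Query lower bounds for log-concave sampling are proved in [CDLLN23, ZS26], and a subpolynomial upper bound in [Ope26]. These results concern total variation distance. We know of no published separation between the query complexities of sampling in KL and in Rényi divergence.

Matrix–vector lower bounds for the top eigenvalue, at constant failure probability, are due to [SER18, BHSW20]. Our starting point is the observation of Braverman, Hazan, Simchowitz and Woodworth [BHSW20] that the unqueried part of a Wishart matrix is again Wishart. It was applied to Gaussian sampling in [CDLLN23] and to rectangular Wishart matrices in [ACK+24]. The failure probability of the Lanczos method was analyzed in [KW92], and lower bounds depending on the failure probability are known for trace estimation [WZZ22].

### 1.3 Results and Techniques

| Inputs | Range of $\theta$ | Divergence | Queries |
|---|---|---|---|
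| $0\preceq A\preceq(\theta d/2)I$ | $[1/2,\ 1-d^{-1/2}]$ | Rényi | $\tilde\Theta((1-\theta)^{-1/2})$ |
| | $[1-d^{-1/2},\ 1+d^{-1/2}]$ | Rényi | $\tilde\Theta(d^{1/4})$ |
| | $[1+d^{-1/2},\ 2]$ | Rényi | $\tilde\Theta((\theta-1)^{3/2}d)$ |
| | $[2,\infty)$ | Rényi | $\Theta(d)$ |
| Datasets with $\zeta n=\theta d/2$ | fixed $\theta>1$ | Rényi | $\tilde\Theta(d)$ |
| | fixed $\theta>1$ | KL | $\operatorname{polylog}d$ |

*Figure 1: Summary of results, for a fixed Rényi order $\alpha>1$ and small constant error. The first four rows follow from Theorem 1 and the last two from Theorem 2.*

A single formula covers the first four rows. For $\beta\ge d/4$ and $\alpha\in(1,\infty]$, let $\bar\alpha=1-1/\alpha$, let $t$ be the positive solution of
$$t\,(t+\beta-d/2)=\beta/2, \tag{1}$$
and define
$$\Phi_\alpha(\beta,d)=\min\Big\{d,\ \sqrt{\beta/t}+\bar\alpha\,\beta/t^{3/2}\Big\}.$$
To recover Figure 1, note that $t\asymp d/2-\beta+\sqrt d$ when $\beta\le d/2$, and $t\asymp\beta/(\beta-d/2+\sqrt d)$ when $\beta\ge d/2$. We write $P_A$ for the output law of a sampler on input $A$, and assume throughout that $d$ is sufficiently large.

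**Theorem 1.** *Let $\beta\ge d/4$ and $\alpha\in(1,\infty]$, and consider inputs $0\preceq A\preceq\beta I$.*

*(a) Any sampler with $D_\alpha(P_A\|R_A)\le1/50$ on all inputs makes at least $c\,\Phi_\alpha(\beta,d)-1$ queries in expectation on some input. Here $c>0$ is an absolute constant.*

*(b) For $\varepsilon\in(0,1/2)$, there is a sampler with $D_\alpha(P_A\|R_A)\le\varepsilon$ on all inputs that always makes $O(\Phi_\alpha(\beta,d)\log^8(d/\varepsilon))$ queries. For finite $\alpha$, it also achieves $D_\alpha(R_A\|P_A)\le\varepsilon$ at the cost of a factor $\alpha^{O(1)}$.*

The lower bound uses only one direction of the divergence, while the upper bound gives the bi-directional guarantee of [GT20]. For datasets the trace of $A$ is bounded, and the two divergences separate exponentially.

**Theorem 2.** *Consider inputs $A=\zeta\sum_{i\le n}z_iz_i^\top$ with $\|z_i\|\le1$.*

*(a) If $\zeta n\ge\theta d/2$ for a fixed $\theta>1$, then any sampler with $D_\alpha(P_A\|R_A)\le1/50$ on all inputs makes at least $c_\theta\,\bar\alpha\, d/\log d-1$ queries in expectation on some input, where $c_\theta>0$.*

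*(b) For $\varepsilon\in(0,1/2)$, there is a sampler with $\mathrm{KL}(P_A\|R_A)\le\varepsilon$ on all inputs that always makes $O((1+\zeta n/d)\log^8(d/\varepsilon))$ queries.*

The exact mechanism is $\zeta$-differentially private under adding or removing a point. By Pinsker's inequality, the sampler in (b) with $\varepsilon=\delta^2/8$ is therefore $(\zeta,\delta)$-differentially private.

The following intuition explains the exponent $3/2$ in Figure 1. Let $\theta=1+\eta$. An eigenvalue that stands out from the spectrum by a relative gap $\eta$ escapes $N$ queries with probability about $\exp(-N\sqrt\eta)$. When it escapes, the output lies in a set of target mass about $\exp(-\eta^2d)$. The two quantities balance at $N=\eta^{3/2}d$.

For the lower bounds, we establish this escape probability for arbitrary adaptive algorithms. We then place the hard matrix inside a Bingham distribution, so that the norm of a known block of coordinates reveals whether the eigenvalue is present.

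For the upper bounds, we draw a Gaussian vector $g$ and tune a scalar $\mu$ until $(\mu-A)^{-1/2}g$ has unit norm. One Krylov sequence gives polynomial approximations of this vector for all $\mu$ at once. A rejection step with polylogarithmic overhead removes the bias caused by tuning. The main difficulty is the rare event that $\mu$ falls below the top eigenvalue, where the approximation is meaningless. We choose polynomials that grow fast enough there to pay for the resulting error.

Section 2 contains preliminaries. Sections 3 and 4 prove the lower bounds, and Sections 5 and 6 prove the upper bounds. The proofs of three tail bounds are deferred to Section 7, and Section 8 lists open questions.

## 2 Preliminaries

### 2.1 The Bingham Distribution and Basic Assumptions

A query $q\in\mathbb R^d$ returns $Aq$, which determines the value and gradient of the Rayleigh quotient at $q$. Algorithms may be adaptive and randomized. We assume real arithmetic and count only queries. The lower bounds also apply to targets on $\mathbb R^d$ of the form $\exp(x^\top Ax/\|x\|^2-\phi(\|x\|))$, since normalizing a sample from such a target gives $R_A$.

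The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_d\ge0$, and we often write $R$ for $R_A$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Equation (1) implies $1/2\le t\le d/2$.

Below the threshold, a sample has little correlation with any direction. Indeed, the marginal log-density of an eigencoordinate $x_i$ has derivative at most $\lambda_1-(d-3)/2$ with respect to $x_i^2$. Comparison with a Gaussian gives $\mathbb E\langle x,v\rangle^2\le1/(d-3-2\lambda_1)$ for every unit vector $v$, whenever the denominator is positive.

We need two further estimates, proved in Section 7.

**Lemma 3.** *Let $x_j$ be the coordinate of $x\sim R_A$ along an eigenvector whose eigenvalue is at most $\lambda_1-\Delta$, where $\Delta>0$. Then $\mathbb E\,e^{\Delta x_j^2/2}\le2$. In particular, $\mathbb E\,x_j^2\le2/\Delta$.*

**Lemma 4.** *Let $A=B\oplus0$, where the zero block has dimension at least two, and let $y$ be the part of $x$ in the first block. Let $0<b\le1/4$, $0<\kappa\le1/8$ and $\Lambda\le\lambda_1-d/2-2bd$. Then*
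$$R_A(\|y\|^2\le\kappa b)\le2\sqrt\kappa\,\exp\big(-\min\{\Lambda b/8,\ \Lambda b\}\big).$$

### 2.2 Rényi Divergence

For $\alpha\in(1,\infty]$, the Rényi divergence is $D_\alpha(P\|R)=\bar\alpha^{-1}\ln\|dP/dR\|_{L^\alpha(R)}$. It is nondecreasing in $\alpha$, is at least the KL divergence, and does not increase under post-processing. By Pinsker's inequality, $D_\alpha\le1/50$ implies total variation distance at most $1/10$. Hölder's inequality gives the following.

**Fact 5** ([Mir17, Proposition 10]). *For every event $E$,*
$$D_\alpha(P\|R)\ge\ln\frac1{R(E)}-\frac1{\bar\alpha}\ln\frac1{P(E)}.$$

### 2.3 Random Matrices and Krylov Spaces

Let $\mathcal W(m,k)$ be the law of $GG^\top$, where $G$ is an $m\times(m+k)$ standard Gaussian matrix.

**Fact 6.** *There is an absolute constant $C_1\ge1$ such that, for $2\le k\le m$ and $X\sim\mathcal W(m,k)$, with probability at least $3/4$,*
$$\frac{k^2}{C_1m}\le\lambda_{\min}(X)\le\frac{C_1k^2}{m}\qquad\text{and}\qquad\operatorname{tr}X^{-1}\le\frac{C_1m}{k}.$$
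*Moreover, $\Pr[\|X\|>(3+u)^2m]\le e^{-u^2m/2}$ for all $u>0$.*

The lower bound on $\lambda_{\min}$ and the trace bound follow by Markov's inequality from $\mathbb E\,\lambda_{\min}(X)^{-1/2}\le e\sqrt{m+k}/k$ and $\mathbb E\operatorname{tr}X^{-1}=m/(k-1)$ [HMT11, Proposition 10.2]. For the upper bound, add $k$ Gaussian rows to $G$, which can only increase its $m$-th largest singular value. The $l$-th smallest singular value of a square Gaussian matrix of size $j$ exceeds $Cul/\sqrt j$ with probability at most $e^{-cul}$ for $u>1$ ([Sza91]; [Wei17, Theorem 1.6]). Apply this with $l=k+1$. The norm bound is [DS01, Theorem II.13].

**Fact 7** ([KW92, Theorem 4.2]). *For $A\succeq0$, $N$ Lanczos steps from a uniformly random direction return $\hat\lambda\le\lambda_1$ with $\Pr[\hat\lambda<(1-\gamma)\lambda_1]\le2\sqrt d\,e^{-\sqrt\gamma(2N-1)}$ for every $\gamma\in(0,1)$.*

## 3 Missing an Eigenvalue

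We first show that every algorithm overlooks an extreme eigenvalue with a probability that is not too small. The following lemma is the conditioning argument of [BHSW20], in the rectangular form that we need.

**Lemma 8.** *Suppose an algorithm makes $N<m$ queries to $X\sim\mathcal W(m,k)$. Then $X=X_0+USU^\top$, where $X_0\succeq0$ and the $m\times(m-N)$ matrix $U$ with orthonormal columns are determined by the algorithm's randomness and transcript, and $S\sim\mathcal W(m-N,k)$ is independent of both. Moreover, $\lambda_{\min}(X)\le\lambda_{\min}(S)$.*

*Proof.* Fix the randomness. Without loss of generality there are exactly $N$ queries and they are orthonormal. Complete the first query $q$ to an orthonormal basis $(q,U)$, and let $\Pi$ be the projection onto $G^\top q$. Put
$$X_0=G\Pi G^\top=\frac{Xqq^\top X}{q^\top Xq},\qquad S=U^\top G(I-\Pi)G^\top U.$$
The answer $Xq$ is a function of $G^\top q$ and $U^\top G\Pi$. Given these, $U^\top G(I-\Pi)$ is standard Gaussian on the range of $I-\Pi$. So $S\sim\mathcal W(m-1,k)$ independently of the answer. A later query, being orthogonal to $q$, is equivalent to a query to $S$, and the decomposition follows by induction. The block inverse formula gives $S^{-1}=U^\top X^{-1}U$ at each step, which proves the last claim. ∎

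**Lemma 9.** *For $S\sim\mathcal W(m,k)$, $z>0$ and $\eta\in(0,1]$,*
$$\Pr[\lambda_{\min}(S)\le\eta z]\ge\eta^{(k+1)/2}\Pr[\lambda_{\min}(S)\le z].$$

*Proof.* The eigenvalues have joint density proportional to $\prod_iy_i^{(k-1)/2}e^{-y_i/2}\prod_{i<j}|y_i-y_j|$. Hence $\lambda_{\min}$ has density $y^{(k-1)/2}\varphi(y)$, where
$$\varphi(y)\propto e^{-y/2}\int\prod_{i<m}(y_i-y)_+\,y_i^{(k-1)/2}e^{-y_i/2}\prod_{i<j<m}|y_i-y_j|\;dy_1\cdots dy_{m-1}.$$
The function $\varphi$ is nonincreasing. Substituting $y\mapsto\eta y$ in the integral of the density over $[0,\eta z]$ gives the claim. ∎

Combining these gives the bound used for Theorem 1. The failure probability is exponential in $k$, which may be much smaller than the number of queries.

**Lemma 10.** *For every $K\ge2$ there is $C_K\ge1$ with the following property. Let $m$ be even, let $2\le k\le m/2$, and put $\omega=k^2/(C_Km^2)$. Call an $m\times m$ matrix $0\preceq W\preceq I$*

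- *null if $\lambda_{\min}(W)\ge2\omega$ and $\operatorname{tr}W^{-1}\le k/\omega$;*
- *planted if $\lambda_{\min}(W)\le\omega/K$.*

*If an algorithm makes at most $m/2$ queries and accepts every null matrix with probability at least $1/2$, then it accepts some planted matrix with probability at least $e^{-C_Kk}$.*

*Proof.* Run the algorithm on $W=X/(C_2m)$, where $X\sim\mathcal W(m,k)$ and $C_2$ is a large constant chosen below. Put $C_K=2C_1C_2$. By Fact 6, $W$ is null with probability at least $1/2$, so the algorithm accepts with probability at least $1/4$.

Let $S\sim\mathcal W(m/2,k)$ be as in Lemma 8. Fact 6 gives $\lambda_{\min}(S)\le2C_1k^2/m$ with probability at least $3/4$. By Lemma 9,
$$\Pr\Big[\lambda_{\min}(S)\le\frac{k^2}{2C_1Km}\Big]\ge\tfrac34(4C_1^2K)^{-(k+1)/2}.$$
This event implies $\lambda_{\min}(W)\le\omega/K$ and is independent of acceptance. So both occur with probability at least $2e^{-C_3k}$, where $C_3$ depends on $K$ but not on $C_2$.

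Choose $C_2$ so large that $C_K\ge C_3$ and $\Pr[\|W\|>1]\le\min\{1/4,e^{-C_3m}\}$. Then with probability at least $e^{-C_3k}$ the matrix is planted and accepted. Averaging gives the lemma. ∎

For datasets we need a hidden eigenvalue that carries almost the whole trace. Such matrices are extremely rare under the Wishart law, so we compare two small probabilities whose leading factors cancel.

**Lemma 11.** *Let $K,m\ge2$. Call an $m\times m$ matrix $W\succeq0$ light if $\operatorname{tr}W\le1/K$, and spiked if $\operatorname{tr}W\le1$ and $\|W\|\ge1-1/K$. If an algorithm makes at most $m-1$ queries and accepts every light matrix with probability at least $1/2$, then it accepts some spiked matrix with probability at least $(Km)^{-Cm}$.*

*Proof.* Let $X\sim\mathcal W(m,1)$, $T=8m^2$ and $\lambda=2(K-1)T$. Run the algorithm on $W=X/(2KT)$. By Markov's inequality, $\operatorname{tr}X\le T$ with probability at least $3/4$, and then $W$ is light. In the notation of Lemma 8, the event that the algorithm accepts and $\operatorname{tr}X_0\le T$ therefore has probability at least $3/8$.

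Independently of this event, the scalar $S\sim\chi^2_2$ lies in $[\lambda,\lambda+T]$ with probability at least $e^{-\lambda/2}/2$. When both occur, $\operatorname{tr}X\le2KT$ and $\|X\|\ge\lambda$. Thus
$$\Pr[\text{accepted and spiked}]\ge\tfrac3{16}e^{-\lambda/2}.$$

Conversely, a spiked $W$ has $\|X\|\ge\lambda$. Take a $(1/\lambda)$-net of the unit sphere with at most $(3\lambda)^m$ points. The net point $v$ closest to the top eigenvector satisfies $v^\top Xv\ge\lambda-1$. For fixed $v$ we have $v^\top Xv\sim\chi^2_{m+1}$. The Chernoff bound with parameter $(1-1/\lambda)/2$ then gives
$$\Pr[\text{spiked}]\le(3\lambda)^m\lambda^{(m+1)/2}e^{1-\lambda/2}.$$
Dividing the two bounds, $\Pr[\text{accepted}\mid\text{spiked}]\ge\lambda^{-Cm}$. Since $\lambda\le16Km^2$, the lemma follows. ∎

## 4 Turning a Miss into Divergence

We now use a sampler as a test. The test accepts when the sample has little mass in the block containing $W$. It rejects if the sampler fails to return within the query budget.

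*Proof of Theorem 1(a).* Suppose the sampler makes at most $N$ queries in expectation on every input. Decreasing $\beta$ shrinks the class of inputs, so by continuity we may assume $\sqrt{\beta/t}+\bar\alpha\beta/t^{3/2}\le d$.

Take $K,m,k,\omega$ as in Lemma 10, with $m\le d-3$, and put $s=\omega\beta$. Write $x=(x_0,u,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^{d-m-1}$, and define
$$A_W=(\beta-s)\ \oplus\ \beta(I-W)\ \oplus\ 0 .$$
This is a valid input when $0\preceq W\preceq I$, and a query to it costs one query to $W$. The coordinate $x_0$ serves as a reference: it is the top eigenvector when $W$ is null, and is not when $W$ is planted. Set
$$b=\frac1{32t},\qquad\kappa=\frac1{2500},\qquad E=\{\|u\|^2\le\kappa b/2\}.$$

If $W$ is null with eigenvalues $w_i$, the eigenvalues of the middle block lie below $\beta-s$ by $\beta w_i-s\ge\beta w_i/2$. Lemma 3 gives $\mathbb E\|u\|^2\le4\operatorname{tr}(W^{-1})/\beta\le4k/s$. Hence
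$$R_{A_W}(E^c)\le\frac{8k}{\kappa sb}\qquad(W\text{ null}). \tag{2}$$

If $W$ is planted, then $\lambda_1\ge\beta-s/K$, which exceeds $\beta-s$ by at least $s/2$. On $E$, either $x_0^2\ge\kappa b/2$ or $x_0^2+\|u\|^2\le\kappa b$. Lemmas 3 and 4 bound these two events:
$$R_{A_W}(E)\le2e^{-\kappa sb/8}+\tfrac1{25}e^{-\min\{\Lambda b/8,\ \Lambda b\}}\qquad(W\text{ planted}). \tag{3}$$
Here we may take $\Lambda=\beta/(4t)-t-s/K$, because $\beta-d/2=\beta/(2t)-t$ by (1) and $2bd\le\beta/(4t)$.

**The term $\sqrt{\beta/t}$.** Let $K$ be a large absolute constant and put $\xi=\sqrt{\beta/(C_KKt)}$. We may assume $\xi>1$, since otherwise this term is bounded. Take $k=2$ and $m=2\lceil\xi\rceil$. Then $4\le m\le d-3$ and $Kt/4\le s\le Kt$, so $sb\ge K/128$ and $\Lambda b\ge-1/16$. For large $K$, the right sides of (2) and (3) are both at most $1/10$.

The sampler therefore lands in $E$ with probability at least $4/5$ for null $W$, and at most $1/5$ for planted $W$. Take the majority of a constant number $r$ of runs, with $r$ large enough that the error probability is below $\min\{1/4,e^{-2C_K}\}$. If $N\le m/(8r)$, the runs exceed a total of $m/2$ queries with probability at most $1/4$. Rejecting in that case gives a test that contradicts Lemma 10. Thus $N>m/(8r)\ge c\sqrt{\beta/t}$.

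**The term $\bar\alpha\beta/t^{3/2}$.** We may assume that this term is at least $C_4\sqrt{\beta/t}$ for a large constant $C_4$. With $H=\beta/t^2$, this says $\bar\alpha^2H\ge C_4^2$. Keep $K$ as above and take
$$k=\lfloor c_2\bar\alpha H\rfloor,\qquad m=2\lceil2k\sqrt t\,\rceil,$$
where $c_2$ is small and $C_4$ is chosen after $c_2$. Then $2\le k\le m/2$ and $m\le8k\sqrt t\le8c_2d\le d-3$. Also
$$\frac{\beta}{64C_Kt}\le s\le\frac{\beta}{16C_Kt},\qquad\Lambda\ge\frac{\beta}{8t}.$$
So $sb$ and $\Lambda b$ are both at least a constant times $H$. For planted $W$, (3) gives $R_{A_W}(E)\le3e^{-c_1H}$, with $c_1>0$ independent of $c_2$. For null $W$, (2) gives $R_{A_W}(E)\ge9/10$ if $c_2$ is small.

Suppose $N\le m/8$. A single run with budget $m/2$ accepts each null $W$ with probability at least $4/5-1/4>1/2$. By Lemma 10, some planted $W$ has $P_{A_W}(E)\ge e^{-C_Kk}$. Fact 5 now gives
$$D_\alpha(P_{A_W}\|R_{A_W})\ge c_1H-\ln3-C_Kc_2H.$$
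This exceeds $1$ when $c_2\le c_1/(2C_K)$ and $C_4$ is large, a contradiction. Hence $N>m/8\ge c\,\bar\alpha\beta/t^{3/2}$. ∎

### 4.1 Datasets of Linear Size

*Proof of Theorem 2(a).* We may assume $\theta\le2$. Put $\beta=\theta d/2$, $b=(\theta-1)/16$ and $m=\lfloor c'\bar\alpha d/\ln d\rfloor$. The constants $K\ge8/(\theta-1)$ and $c'>0$ will depend only on $\theta$. We may assume $m\ge2$. Use the inputs $A=\beta W\oplus0$, let $u$ be the first $m$ coordinates, and let $E=\{\|u\|^2\le b/8\}$.

When $W\succeq0$ and $\operatorname{tr}W\le1$, this input comes from a dataset. Indeed, $m\le d/2\le n$, so $A/\zeta=ZZ^\top$ for some $d\times n$ matrix $Z$. Multiplying $Z$ on the right by a suitable orthogonal matrix equalizes the diagonal of $Z^\top Z$. Each column then has squared norm $\operatorname{tr}A/(\zeta n)\le1$.

If $W$ is spiked, Lemma 4 applies with $\Lambda=(\theta-1)d/4$ and gives $R_A(E)\le e^{-(\theta-1)^2d/512}$. If $W$ is light, then $R_A\le e^{d/K}\sigma$. For $m\le bd/32$, concentration on the sphere gives $\sigma(E^c)\le2e^{-cbd}$. So $R_A(E)\ge9/10$ once $K$ and $d$ are large.

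Suppose the sampler makes at most $(m-1)/4$ queries in expectation. As before, a run with budget $m-1$ accepts every light $W$ with probability at least $1/2$. Lemma 11 and Fact 5 give a spiked input with
$$D_\alpha(P_A\|R_A)\ge\frac{(\theta-1)^2d}{512}-\frac{Cm\ln(Km)}{\bar\alpha}.$$
For small $c'$ this grows linearly in $d$, a contradiction. ∎

## 5 Sampling with Accurate Polynomials

We first analyze the sampler under the assumption that its polynomial approximations are accurate. We may assume $d/4\le\beta\le d^2$, since for larger $\beta$ both upper bounds allow us to read $A$. Set
$$h=\varepsilon/d^5,\qquad h'=Chd^2,\qquad\mu_{\max}=\beta+121d,$$
and let $\ell$ be at least a sufficiently large constant times $\ln(d/\varepsilon)$. We write $\mathrm{poly}$ for a quantity bounded by $(d/\varepsilon)^{O(1)}$, with an exponent that does not depend on $\ell$.

Let $(p_\mu)$ be a family of polynomials of degree at most $N$. For $g\sim\mathcal N(0,I/2)$, put $y_\mu=p_\mu(A)g$. The $N$ queries that produce $Ag,\dots,A^Ng$ determine $y_\mu$ for every $\mu$. We say that $\mu$ *hits* if $\big|\|y_\mu\|^2-1\big|\le h$, and define
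$$Q_\mu(E)=\Pr\big[\mu\text{ hits and }y_\mu/\|y_\mu\|\in E\big].$$
Write $|Q_\mu|$ for the total mass of this measure. Call $p_\mu$ *accurate* if $\mu>\lambda_1$ and $|p_\mu(\lambda_i)^2(\mu-\lambda_i)-1|\le h^2$ for all $i$.

**Lemma 12.** *If $M=p_\mu(A)^{-2}\preceq2\mu_{\max}I$, then*
$$\frac{dQ_\mu}{d\sigma}(x)=e^{\pm h'}\,\frac{2h}{\Gamma(d/2)}\det(M)^{1/2}e^{-x^\top Mx}.$$
*If $p_\mu$ is accurate and $\mu\le\mu_{\max}$, then $dQ_\mu/dR=e^{\pm h'}|Q_\mu|$.*

*Proof.* The vector $y_\mu$ has density $\pi^{-d/2}\det(M)^{1/2}e^{-y^\top My}$. In polar coordinates,
$$\frac{dQ_\mu}{d\sigma}(x)=\frac{\det(M)^{1/2}}{\Gamma(d/2)}\int_{1-h}^{1+h}\rho^{d/2-1}e^{-\rho\,x^\top Mx}\,d\rho .$$
Replacing $\rho$ by $1$ changes the logarithm of the integrand by $O(h\mu_{\max})$. If $p_\mu$ is accurate, then $x^\top Mx=\mu-x^\top Ax\pm2h^2\mu_{\max}$, which gives the second claim. ∎

Every accurate $\mu$ thus gives nearly the right law conditioned on a hit, but a fixed $\mu$ rarely hits. We search over an interval instead. Let $\mu_*>\lambda_1$ solve $\sum_i(\mu_*-\lambda_i)^{-1}=2$, and put
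$$t_*=\mu_*-\lambda_1,\qquad V_*=\sum_i(\mu_*-\lambda_i)^{-2}.$$
Then
$$\mu_*\ge d/2,\qquad t\le t_*\le d/2,\qquad4/d\le V_*\le4. \tag{4}$$
Only $t\le t_*$ is not immediate. It holds because $2\ge1/t_*+(d-1)/(\beta+t_*)$, which rearranges to $t_*(t_*+\beta-d/2)\ge\beta/2$.

Call an interval $\mathcal I=[\mu_0,\mu_{\max}]$ *valid* if $\mu_0\le\mu_*$ and $p_\mu$ is accurate for all $\mu\in\mathcal I$. Let $J(g)$ be the set of $\mu\in\mathcal I$ that hit, and let $L(g)$ be its Lebesgue measure.

**Lemma 13.** *If $\mathcal I$ is valid, then*
$$\Pr[L\ge ch/V_*]\ge c\qquad\text{and}\qquad\Pr[L>C\ell^3h/V_*]\le2e^{-\ell}.$$

The proof is in Section 7. The lemma says that $L$ rarely exceeds its typical size by more than a polylogarithmic factor, whatever the spectrum. So we can afford to accept $g$ with probability proportional to $L(g)$. The **main routine** has two steps.

1. Draw $C\ell$ independent vectors $g$, and set $\hat L=\max\{h,\ C\ell^3\max_gL(g)\}$.
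2. Make up to $C\ell^7$ trials. In each trial, draw a fresh $g$. With probability $\min\{1,L(g)/\hat L\}$, choose $\mu$ uniformly from $J(g)$ and return $y_\mu/\|y_\mu\|$. If all trials fail, return $\bot$.

The routine makes $O(\ell^7N)$ queries.

**Lemma 14.** *Suppose $\mathcal I$ is valid. With probability $1-O(\ell e^{-\ell})$, Step 1 produces a value $\hat L$ for which the following hold. Step 2 returns $\bot$ with probability at most $e^{-\ell}$. Conditioned on not returning $\bot$, its output has a density $\varphi$ with respect to $R$ satisfying*
$$e^{-h'}\psi\le\varphi\le e^{2h'},$$
*for a function $\psi$ with $1/\mathrm{poly}\le\psi\le1$ and $\mathbb E_R[1-\psi]\le\mathrm{poly}\cdot e^{-\ell}$.*

*Proof.* By Lemma 13, with the stated probability $\hat L$ satisfies $\Pr[L>\hat L]\le2e^{-\ell}$ and $\hat L\le C\ell^6h/V_*$. Fix such a value.

Let $\bar Q=\int_{\mathcal I}Q_\mu\,d\mu$. Its total mass is $q=\mathbb EL\ge ch/V_*\ge ch/4$, and $d\bar Q/dR=e^{\pm h'}q$ by Lemma 12. A trial gives each pair $(g,\mu)$ with $\mu\in J(g)$ the weight $\min\{1,\hat L/L(g)\}/\hat L$. Its output measure is therefore $\psi\bar Q/\hat L$, where $h/\mu_{\max}\le\psi\le1$ and
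$$\int(1-\psi)\,d\bar Q=\mathbb E(L-\hat L)_+\le2\mu_{\max}e^{-\ell}.$$
This proves the bound on $\mathbb E_R[1-\psi]$, and shows that $e^{-h'}q\le\int\psi\,d\bar Q\le q$. Normalizing gives the bounds on $\varphi$. Each trial succeeds with probability at least $q/(2\hat L)\ge c\ell^{-6}$, which bounds the probability of $\bot$. ∎

### 5.1 Matrices with Bounded Trace

When the trace is bounded, few eigenvalues are large. One Lanczos run then provides accurate polynomials of low degree.

*Proof of Theorem 2(b).* Put $\beta=\max\{\zeta n,d/4\}$, so that $\operatorname{tr}A\le\beta$. Let $\ell=C\ln(d/\varepsilon)$ and $N=\lceil C\ell\beta/d\rceil$. We may assume $N<d$.

**Finding the polynomials.** Draw $g_0\sim\mathcal N(0,I/2)$. With probability $1-O(e^{-\ell})$, all its coordinates in a fixed eigenbasis have magnitude at least $e^{-3\ell}\|g_0\|$. Assume that this holds.

Let $\chi$ be the characteristic polynomial of the compression of $A$ to $\operatorname{span}(g_0,\dots,A^{N-1}g_0)$, with roots $\nu_1\ge\nu_2\ge\cdots$. By interlacing, $0\le\nu_j\le\lambda_j$. We claim that
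$$\max_i|\chi(\lambda_i)|\le\tfrac13h^2\chi(z)\qquad\text{for all }z\ge z_0:=\max\{\nu_1+1/4,\ d/4\}. \tag{5}$$
If the span has dimension less than $N$, then $\chi(A)g_0=0$ and the left side vanishes. Otherwise $\chi(A)g_0$ is orthogonal to the span, so $\chi$ minimizes $\|\chi(A)g_0\|$ among monic polynomials of degree $N$. Comparing with $\prod_{j\le N}(\lambda-\lambda_j)$ gives
$$\max_i|\chi(\lambda_i)|\le e^{3\ell}\prod_{j\le N}\lambda_j\le e^{3\ell}(\beta/N)^N .$$
At most $8\beta/d$ roots exceed $d/8$, so $\chi(z)\ge(d/8)^Nd^{-8\beta/d}$ for $z\ge z_0$. Our choice of $N$ now gives (5).

In particular, (5) forces $\lambda_1<z_0$. Put $\mu_0=\max\{\nu_1+1/2,\ d/2\}$. Then $z_0\le\mu_0\le\mu_*$ by (4). For $\mu\ge\mu_0$ define
$$p_\mu(\lambda)=\frac1\pi\int_0^\infty\frac{1-\chi(\lambda)/\chi(\mu+s)}{\mu+s-\lambda}\,\frac{ds}{\sqrt s}.$$
This is a polynomial in $\lambda$ of degree less than $N$. With the numerator replaced by $1$, the integral equals $(\mu-\lambda)^{-1/2}$. By (5), $p_\mu$ is therefore accurate, and $[\mu_0,\mu_{\max}]$ is valid.

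**Bounding the divergence.** Run the main routine, replacing $\bot$ by an arbitrary point. By Lemma 14, the output law is a mixture of a law bounded by $e^{2h'}R$ and an arbitrary law of weight $O(\ell e^{-\ell})$.

Following the perturbation idea of [HT10], move the output to a uniform point of the spherical cap of Euclidean radius $\rho=\varepsilon/(8\beta)$ around it. The first law becomes at most $e^{2h'+2\beta\rho}R$, and the second becomes at most $e^\beta(C/\rho)^dR$. By convexity,
$$\mathrm{KL}(P_A\|R_A)\le2h'+2\beta\rho+O(\ell e^{-\ell})\big(\beta+d\ln(C/\rho)\big)\le\varepsilon .$$
The number of queries is $O(\ell^7N)=O(\ell^8\beta/d)$. ∎

## 6 Removing the Accuracy Restriction

The last step above tolerates an arbitrary output on a rare event. Rényi divergence does not, so for Theorem 1(b) we must control $Q_\mu$ even when $p_\mu$ is inaccurate. We may assume $\alpha\ge1+1/\beta$, since raising $\alpha$ to this value changes $\Phi_\alpha$ by at most a constant factor. Set
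$$\gamma=\frac t{2\beta+t}\le\frac12,\qquad r=\frac{1-\sqrt\gamma}{1+\sqrt\gamma},\qquad N=\Big\lceil C\gamma^{-1/2}\ln\frac d\varepsilon+\frac{\bar\alpha\beta}{t^{3/2}}\Big\rceil .$$
With $\mathcal L_j$ denoting the Legendre polynomials, define
$$p(w)=(1+r)\sum_{j=0}^Nr^j\mathcal L_j\Big(\frac{2w}{1-\gamma}-1\Big),\qquad p_\mu(\lambda)=\mu^{-1/2}p(\lambda/\mu).$$

**Lemma 15.** *The polynomial $p$ has the following properties.*

1. *On $[0,1-\gamma]$ it is positive and $|p(w)^2(1-w)-1|\le h^2$.*
2. *On $[1-\gamma,\infty)$ it is increasing and $1-w\le p(w)^{-2}\le(1+2h^2)\gamma$.*
3. *If $4\gamma\le v<1$, then $p\big(\frac{1-\gamma}{1-v}\big)\ge e^{N\sqrt v}/(2N+1)$.*
4. *For all $w\ge0$, $|p'(w)|\le CN^3p(w)$.*

*Proof.* We use standard facts about Legendre polynomials [Sze75]. Put $z=2w/(1-\gamma)-1$, so that $1-2rz+r^2=(1+r)^2(1-w)$. The generating function $\sum_jr^j\mathcal L_j(z)=(1-2rz+r^2)^{-1/2}$ shows that the untruncated series for $p$ equals $(1-w)^{-1/2}$ on $[0,1)$.

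For $|z|\le1$ we have $|\mathcal L_j(z)|\le1$. The truncation error is then at most $2e^{-2N\sqrt\gamma}/\sqrt\gamma\le h^2/3$, which gives property 1. For $z\ge1$ each $\mathcal L_j$ is positive and nondecreasing, which gives property 2.

For property 3 we have $z=(1+v)/(1-v)$, and
$$\mathcal L_N(z)\ge\binom{2N}N4^{-N}\big(z+\sqrt{z^2-1}\big)^N\ge\frac1{2N+1}\Big(\frac{1+\sqrt v}{1-\sqrt v}\Big)^N .$$
Also $r\frac{1+\sqrt v}{1-\sqrt v}\ge e^{2(\sqrt v-\sqrt\gamma)}\ge e^{\sqrt v}$, so the last term of the sum already suffices.

Property 4 follows from $|\mathcal L_j'|\le j(j+1)/2$ on $[-1,1]$ and $0\le\mathcal L_j'/\mathcal L_j\le j(j+1)/2$ on $[1,\infty)$. ∎

Let $Q=\int_{d/2}^{\mu_{\max}}Q_\mu\,d\mu$. This measure includes values of $\mu$ below the top eigenvalue. The next lemma is where the second term of $\Phi_\alpha$ enters.

**Lemma 16.** $\|dQ/dR\|_{L^\alpha(R)}\le\mathrm{poly}$.

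*Proof.* By Minkowski's inequality it suffices to bound each $Q_\mu$. If $\lambda_1\le(1-\gamma)\mu$, then $p_\mu$ is accurate and Lemma 12 applies. Otherwise define
$$\mu'=\frac{\lambda_1}{1-\gamma}\in(\mu,\ \beta+t/2],\qquad v=1-\frac\mu{\mu'},\qquad p_1=p(\lambda_1/\mu)=p\Big(\frac{1-\gamma}{1-v}\Big).$$
Equation (1) and $\mu\ge d/2$ give
$$\mu'-d/2\le\frac\beta{2t},\qquad v\le\frac1{2t}. \tag{6}$$

We compare $Q_\mu$ with $Q_{\mu'}$. Let $M=p_\mu(A)^{-2}$, with eigenvalues $M_i$. Properties 1 and 2 give $M\succeq(\mu-h^2\mu)I-A$, and
$$M_i\le(1+2h^2)\max\{\mu-\lambda_i,\ \gamma\mu\}\le(1+2h^2)(1-v)(\mu'-\lambda_i).$$
For the top eigenvalue we have the exact formula $M_1=(1-v)(\mu'-\lambda_1)/(\gamma p_1^2)$. The polynomial $p_{\mu'}$ is accurate, so $Q_{\mu'}\le e^{h'}R$. Dividing the two densities in Lemma 12 and using (6),
$$\frac{dQ_\mu}{dR}\le\frac{C\,e^{\mu'-\mu}(1-v)^{d/2}}{\sqrt\gamma\,p_1}\le\frac{C\,e^{v\beta/(2t)}}{\sqrt\gamma\,p_1}.$$

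A hit requires the top eigencoordinate of $g$ to have magnitude at most $2\sqrt\mu/p_1$. Hence $|Q_\mu|\le C\sqrt\mu/p_1$. Interpolating between these $L^\infty$ and $L^1$ bounds gives
$$\|dQ_\mu/dR\|_{L^\alpha(R)}\le\mathrm{poly}\cdot e^{\bar\alpha v\beta/(2t)}/p_1 .$$
If $v<4\gamma$, the exponent is at most $1$ and $p_1\ge1/2$. If $v\ge4\gamma$, then (6) bounds the exponent by $\sqrt v\,\bar\alpha\beta/(2t)^{3/2}\le N\sqrt v$, and property 3 cancels it. ∎

We also need an output for the case that the main routine returns $\bot$.

**Lemma 17.** *With $N$ queries one can sample from a probability distribution that is at most $\mathrm{poly}\cdot Q$.*

*Proof.* Draw $g$ conditioned on $(d+1)/2\le\|g\|^2\le d$. This event has probability at least $1/4$, and conditioning on it needs no queries. By properties 1 and 2, $p^2\ge1-h^2$ on $[0,\infty)$, so $\|y_{d/2}\|\ge1$. Since $p_{\mu_{\max}}$ is accurate, $\|y_{\mu_{\max}}\|\le1$. Thus $\|y_\mu\|=1$ for some $\mu\in[d/2,\mu_{\max}]$.

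By property 4, $\ln\|y_\mu\|^2$ is $\mathrm{poly}$-Lipschitz in $\mu$ on this interval. The values of $\mu$ in the interval that hit therefore have measure at least $1/\mathrm{poly}$. Choose one uniformly and return $y_\mu/\|y_\mu\|$. ∎

*Proof of Theorem 1(b).* Run $C\gamma^{-1/2}\ell$ Lanczos steps to obtain $\hat\lambda$. Run the main routine with $\mu_0=\max\{\hat\lambda+t,\ d/2\}$. If it returns $\bot$, use Lemma 17. The number of queries is $O(\ell^7N)$. For $\ell=C\ln(d/\varepsilon)$ this is the claimed bound, since $\gamma^{-1}=O(\beta/t)$.

By Fact 7, $\lambda_1-t/2\le\hat\lambda\le\lambda_1$ with probability at least $1-e^{-\ell}$. In that case $\mu_0\le\mu_*$ by (4). Also $\lambda_1/\mu\le\beta/(\beta+t/2)=1-\gamma$ for all $\mu\ge\mu_0$, so the interval is valid.

**The forward direction.** Whatever the values of $\hat\lambda$ and $\hat L$, the output measure of a trial is at most $Q/h$, because $\hat L\ge h$ and $g$ is fresh. We use this bound and Lemma 17 when either estimate fails or all trials fail. We use Lemma 14 otherwise. This gives
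$$P_A\le e^{2h'}R+\ell^{O(1)}e^{-\ell}\cdot\mathrm{poly}\cdot Q .$$
By Lemma 16, $\|dP_A/dR\|_{L^\alpha(R)}\le e^{3h'}$. Hence $D_\alpha(P_A\|R)\le3h'/\bar\alpha\le3h'(\beta+1)\le\varepsilon$.

**The reverse direction.** For finite $\alpha$, take $\ell=C\alpha\ln(d/\varepsilon)$. Averaging Lemma 14 over the successful estimates gives $dP_A/dR\ge e^{-2h'}\psi$, for a function $\psi$ with the properties stated there. By the mean value theorem, $\psi^{1-\alpha}\le1+(\alpha-1)\,\mathrm{poly}^\alpha(1-\psi)$. Therefore
$$D_\alpha(R\|P_A)\le2h'+\frac{\ln\mathbb E_R\,\psi^{1-\alpha}}{\alpha-1}\le2h'+\mathrm{poly}^\alpha e^{-\ell}\le\varepsilon .\qquad∎$$

## 7 Proofs of Tail Bounds

We use the following form of Bernstein's inequality.

**Fact 18** ([LM00, Lemma 1]). *Let $g\sim\mathcal N(0,I/2)$, let $w_i\ge0$, and put $Y=\sum_iw_i(g_i^2-1/2)$. Each of the events $Y>\sqrt\ell\,\|w\|_2+\ell\|w\|_\infty$ and $Y<-\sqrt\ell\,\|w\|_2$ has probability at most $e^{-\ell}$.*

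### 7.1 Proof of Lemma 3

Work in an eigenbasis and condition on all coordinates except $x_1$ and $x_j$. Then $(|x_1|,|x_j|)=\rho(\cos\phi,\sin\phi)$ with $\rho$ fixed. The angle $\phi\in[0,\pi/2]$ has density proportional to $e^{-a\sin^2\phi}$, where $a=(\lambda_1-\lambda_j)\rho^2$. Since $\sin^2(\phi/2)\le\frac12\sin^2\phi$ on this range,
$$\int_0^{\pi/2}e^{-\frac a2\sin^2\phi}\,d\phi\le\int_0^{\pi/2}e^{-a\sin^2(\phi/2)}\,d\phi\le2\int_0^{\pi/2}e^{-a\sin^2\phi}\,d\phi .$$
So the conditional expectation of $e^{(\lambda_1-\lambda_j)x_j^2/2}$ is at most $2$. The bound on the mean follows from Jensen's inequality. ∎

### 7.2 Proof of Lemma 4

Let $j$ be the dimension of the zero block. Write $y=(x_1,y')$, where $x_1$ is the coordinate along a top eigenvector of $B$. Condition on $y'$, which we may assume satisfies $\|y'\|^2\le\kappa b$. The density of $x_1$ is proportional to
$$e^{\lambda_1x_1^2}\big(1-\|y'\|^2-x_1^2\big)^{j/2-1}.$$
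For $x_1^2\le b$, the derivative of its logarithm with respect to $x_1^2$ is at least $\lambda_1-\frac{d/2}{1-2b}\ge\Lambda$.

Now compare the intervals $[0,\sqrt{\kappa b}]$ and $[\sqrt b/2,\sqrt b]$. The ratio of their lengths is $2\sqrt\kappa$. Moving from any point of the first to any point of the second increases $x_1^2$ by between $b/8$ and $b$. The log-density therefore changes by at least $\min\{\Lambda b/8,\Lambda b\}$. The lemma follows because $|x_1|$ lies in the second interval with probability at most one. ∎

### 7.3 Proof of Lemma 13

Work in an eigenbasis. For $\mu>\lambda_1$ put
$$a_i(\mu)=\frac1{\mu-\lambda_i},\qquad V(\mu)=\sum_ia_i(\mu)^2,\qquad F(\mu)=\sum_ia_i(\mu)g_i^2 .$$
The function $F$ is convex and decreasing, with $|F'(\mu)|=\sum_ia_i(\mu)^2g_i^2$ and $\mathbb EF(\mu_*)=1$. On $\mathcal I$ we have $\|y_\mu\|^2=(1\pm h^2)F(\mu)$. In particular, $|F-1|\le2h$ on $J(g)$.

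**The lower bound.** The centered variable $Y=F(\mu_*)-1$ satisfies $\mathbb EY^4\le15(\mathbb EY^2)^2$. Hölder's inequality gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge\sqrt{\mathbb EY^2/60}$, and Cauchy–Schwarz then gives $\Pr[Y\ge0]\ge1/60$. Together with Markov's inequality, with probability at least $1/120$ we have
$$F(\mu_*)\ge1,\qquad|F'(\mu_*)|\le120V_*,\qquad\|g\|^2\le120d .$$
In that case $F$ equals $1$ at some $\mu_g\in[\mu_*,\lambda_1+120d]$. By convexity, $1-h/2\le F\le1$ on $[\mu_g,\ \mu_g+h/(240V_*)]$. By (4) this interval lies in $\mathcal I$, and hence in $J(g)$.

**Locating $J(g)$.** Let $t_1=256\,\ell\,t_*$ and $\mu_1=\lambda_1+t_1$. Then
$$1-\mathbb EF(\mu_1)=\frac{t_1-t_*}2\sum_ia_i(\mu_1)a_i(\mu_*)\ge G:=\frac14\max\Big\{t_1V(\mu_1),\ \frac1{t_*}\Big\}.$$
The upper deviation in Fact 18 is $\sqrt{\ell V(\mu_1)}+\ell/t_1\le G/4+G/64$. So with probability at least $1-e^{-\ell}$,
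$$F(\mu_1)\le1-G/2\le1-\frac1{4d}<1-2h.$$
On this event, all of $J(g)$ lies below $\mu_+:=\min\{\mu_1,\mu_{\max}\}$. Note that $\mu_+\ge\mu_*$ and
$$V_+:=V(\mu_+)\ge\max\{V_*/(256\ell)^2,\ d/\mu_{\max}^2\}.$$

**Bounding the slope.** We show that, outside a further event of probability $e^{-\ell}$, we have $|F'|\ge V_+/(128\ell)$ throughout $J(g)$. Since $\int_{J(g)}|F'|\le4h$, this gives $L\le512\,\ell h/V_+\le C\ell^3h/V_*$, as required. Put
$$\tau=\frac{\sqrt{V_+}}{16\ell},\qquad B=\{i:a_i(\mu_+)\ge\tau\},\qquad V'=\sum_{i\notin B}a_i(\mu_+)^2 .$$

Suppose first that $V'\ge16\ell\tau^2$. Apply the lower tail in Fact 18 to the weights $a_i(\mu_+)^2$ for $i\notin B$, whose Euclidean norm is at most $\tau\sqrt{V'}$. With probability at least $1-e^{-\ell}$,
$$|F'(\mu_+)|\ge V'/2-\tau\sqrt{\ell V'}\ge V'/4\ge V_+/(64\ell).$$
By convexity, the same bound holds at every $\mu\le\mu_+$.

Suppose instead that $V'<16\ell\tau^2\le V_+/16$. Then $B$ is nonempty, so $\mu_+-\lambda_1\le1/\tau$. Also $\sum_{i\in B}a_i(\mu_+)\ge\sqrt{15V_+/16}$. Let $F_0$ be the part of $F$ coming from indices outside $B$. Since $\mathbb EF(\mu_+)\le1$, Fact 18 gives, with probability at least $1-e^{-\ell}$,
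$$F_0(\mu_+)\le1-\tfrac12\sqrt{15V_+/16}+5\ell\tau\le1-\sqrt{V_+}/6 .$$
For $\lambda_1<\mu\le\mu_+$, convexity gives $F_0(\mu)\le F_0(\mu_+)+|F_0'(\mu)|/\tau$. For $i\in B$ we have $a_i(\mu)\le a_i(\mu)^2/\tau$. Adding these bounds,
$$F(\mu)\le1-\sqrt{V_+}/6+|F'(\mu)|/\tau .$$
On $J(g)$ the left side is at least $1-2h$, and $2h\le\sqrt{V_+}/24$. Therefore $|F'(\mu)|\ge\tau\sqrt{V_+}/8=V_+/(128\ell)$. ∎

## 8 Discussion and Open Questions

For the Rayleigh quotient, Rényi-accurate sampling from few gradients extends up to the point where the analogue of strong convexity fails, and essentially no further. Several questions remain.

Our lower bounds concern closeness to the mechanism. We do not know whether a sampler for datasets of linear size can use polylogarithmically many queries, be close to $R_A$ in total variation, and satisfy *pure* differential privacy with a parameter close to $\zeta$. By Theorem 2, the privacy of such a sampler could not be proved through Rényi closeness to $R_A$.

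We have not optimized the logarithmic factors in the upper bounds. We also have not determined the cost of the reverse divergence at order $\infty$. Finally, it would be interesting to find the corresponding thresholds for rank-$k$ PCA, and for other scores whose saddle points are easy to escape with constant probability.
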